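# Localized Distributional Robustness under Independent Failures: An Optimal Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relative-entropy-regularized subset selection problem of Kaya and Hashemi when the tasks are the possible failure patterns of the elements. The reference distribution makes failures independent, but the adversary may correlate them. For general reference distributions, the problem admits no constant-factor approximation. We first show that for product distributions the robust objective is itself submodular. This does not yet give an algorithm, because evaluating the objective accurately is as hard as approximately counting independent sets in bipartite graphs. Our main result is that the objective can be maximized without being evaluated. Under any matroid constraint, we attain the optimal ratio $1-1/\mathrm e-\epsilon$ in fully polynomial time. Neither the ratio nor the running time depends on the regularization strength or on the failure probabilities. The algorithm replaces the entropic adversary by one who pays random prices. We apply it to the hard-constrained formulation and to guarantees against exponentially rare events.

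## 1 Introduction

Submodular functions model diminishing returns, and they are the usual language for choosing sensors, facilities and representative data. For one normalized, monotone nondecreasing submodular function and a budget of $K$ elements, the greedy algorithm attains $1-1/\mathrm e$ of the optimum [2]. No efficient algorithm does better [3, 4].

When one set must serve several tasks $f_1,\dots,f_n$, we may maximize their average, which can neglect some tasks, or their minimum, which is inapproximable [5]. Kaya and Hashemi [1] take a middle course. They fix a *reference distribution* $Q$ over the tasks and score a set by the worst distribution near $Q$. The hard-constrained score is

$$W_R(S)=\min_{P:\,D_{\rm KL}(P\|Q)\le R}\ \sum_i P_if_i(S), \tag{1}$$

and the regularized score, for $\lambda>0$, is

$$G_\lambda(S)=\min_P\Big\{\sum_iP_if_i(S)+\lambda D_{\rm KL}(P\|Q)\Big\}=-\lambda\log\sum_iQ_i\exp\!\Big(-\frac{f_i(S)}{\lambda}\Big). \tag{2}$$

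They ask whether $G_\lambda$ inherits submodularity, and they show that the transform $h=1-\exp(-G_\lambda/\lambda)$ does. However, a $(1-1/\mathrm e)$-approximation for $h$ certifies only the value $-\lambda\log(1-(1-1/\mathrm e)\max h)$. This is below $\lambda$ however large the optimum is.

Their main application, satellite selection, suggests another family of tasks. Each satellite may fail or work at reduced quality, and each pattern of failures defines a task. The natural reference distribution says that satellites fail independently, and the natural concern is that they do not. We therefore ask:

*How well can (2) be maximized when $Q$ is a product distribution over the states of the elements?*

There are now exponentially many tasks. Moreover, (2) may be determined by patterns of exponentially small probability, which sampling from $Q$ does not reveal.

### 1.1 Contribution

We show that the answer is $1-1/\mathrm e$ for every $\lambda$, as it is without robustness. Let $\mathrm{OPT}_\lambda$ be the maximum of $G_\lambda$ over the independent sets of a matroid. Theorem 4 finds an independent set with

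$$G_\lambda(S)\ge(1-1/\mathrm e-\epsilon)\,\mathrm{OPT}_\lambda$$

in time polynomial in the number of elements, the number of states per element and $1/\epsilon$.

The proof uses a surrogate that lies below $G_\lambda$ and can be estimated by submodular minimization. One would expect to lose one factor in passing to the surrogate and another in maximizing it. We lose only one, because the marginal returns of the surrogate bound the optimum of the *true* objective.

Theorem 4 also has an integer parameter that yields a guarantee for (1). If the radius is reduced by a fraction $\epsilon$, we retain an $\Omega(\log\log(1/\epsilon)/\log(1/\epsilon))$ fraction of the optimal value.

### 1.2 Related Works and Significance

**Robust submodular optimization.** Krause et al. [5] treat the worst-case formulation by enlarging the budget. Spaeh and Miyauchi [6] keep the budget and obtain $1-1/\mathrm e-\epsilon$ when the optimum is at least $4\epsilon^{-2}\log(2n)$ times the largest singleton value. That condition fails when every failure pattern is a task. Deletion-robust algorithms [7, 8] give constant ratios against $o(K)$ adversarial removals. Staib et al. [9] treat a $\chi^2$ ball around an empirical distribution and return a distribution over sets. Our guarantee holds for a single feasible set that the adversary sees, with no condition on the optimum.

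**Stochastic and risk-averse selection.** Our model of random states is that of Asadpour and Nazerzadeh [10]. They obtain $1-1/\mathrm e-\epsilon$ for the expected value, which is the limit $\lambda\to\infty$, even against adaptive policies. For conditional value-at-risk and general distributions, Maehara [11] rules out multiplicative approximation, and Zhou and Tokekar [12] give a bound with an additive error. To our knowledge, no polynomial-time constant-factor guarantee uniform in $\lambda$ was known for our problem.

**Log-supermodular inference.** In our setting, (2) is the free energy of a log-supermodular distribution [13]. Approximating its partition function includes #BIS, the problem of counting independent sets in bipartite graphs [14]. No fully polynomial scheme is known for #BIS. Liu and Yin [15] recently gave an algorithm running in time $\exp(\widetilde O(n^{1/3}))$ on $n$ vertices.

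Our surrogate is the perturb-and-MAP bound of Hazan and Jaakkola [16], which Shpakova and Bach [17] applied to log-supermodular models. Lemma 1 and Theorem 3(iii) are known from that literature. We also use Topkis's partial minimization argument [18], continuous greedy [19], and time-dependent weights in the spirit of Feldman [20]. The new ingredient is the reverse comparison in Theorem 3(iv).

## 2 Preliminaries and Background

Let $\mathcal N$ be a ground set of $N$ elements. Each element has a state in $\Sigma=\{0,\dots,m\}$, where $0$ means absent and larger states are better. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and $\mathbf 1_e,\mathbf 1_S$ for indicator vectors.

**Definition 1 (Monotone submodular functions of states).** The class $\mathcal F$ consists of the nondecreasing functions $\phi:\Sigma^{\mathcal N}\to\mathbb R$ with $\phi(y)+\phi(z)\ge\phi(y\vee z)+\phi(y\wedge z)$ for all $y,z$. The *marginal profile* of $e$ is the vector $D_e\phi\in\mathbb R^\Sigma$ given by $D_e\phi(s)=\phi(s\mathbf 1_e)-\phi(0)$.

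Every $\phi\in\mathcal F$ satisfies the first inequality below, and hence, by iteration, the second:

$$\phi(y\vee z)-\phi(z)\le\phi(y)-\phi(0),\qquad \phi(y)\le\phi(0)+\sum_eD_e\phi(y_e). \tag{3}$$

**Definition 2 (Product instance).** We are given $f\in\mathcal F$ with $f(0)=0$, and a distribution $Q_e$ on $\Sigma$ for each $e$, with support $\Sigma_e$. The tasks are the vectors $a\in\Sigma^{\mathcal N}$, and $Q=\bigotimes_eQ_e$. The utility of task $a$ is $f_a(S)=f(a_S)$, where $a_S$ equals $a$ on $S$ and $0$ elsewhere.

Each $f_a$ is a normalized, monotone nondecreasing submodular set function. For $m=1$, the model is an arbitrary such set function evaluated on the selected elements that survive. The distribution $P$ in (1) and (2) need not be a product.

Feasible sets form a matroid $\mathcal I$ of rank $K$. We delete its loops, so all singletons are feasible. We assume oracles for $f$ and $\mathcal I$. Real arithmetic, $\exp$, $\log$ and drawing a uniform random variable have unit cost.

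**Definition 3 (Soft minimum).** For $d\in\mathbb R^\Sigma$, let

$$\gamma_e(d)=-\lambda\log\sum_sQ_e(s)\exp(-d(s)/\lambda).$$

The function $\gamma_e$ is nondecreasing and concave. It satisfies $\gamma_e(0)=0$ and $\gamma_e(d+c)=\gamma_e(d)+c$ for constants $c$.

We use two standard algorithmic results.

**Theorem 1 (Minimization [21] and rounding [19]).**

**(i)** A submodular function on a product of $\ell$ chains, each with at most $m+1$ elements, can be minimized exactly with $\mathrm{poly}(\ell,m)$ evaluations and operations.

**(ii)** Given a convex combination $x$ of indicator vectors of bases of $\mathcal I$, one can sample in polynomial time a base $S$ such that $\mathbb E\psi(S)\ge\mathbb E\psi(X)$ for every submodular set function $\psi$. Here $X$ contains each $e$ independently with probability $x_e$. The procedure does not query $\psi$.

Finally, suppose that $\psi:\mathbb Z_{\ge0}\to\mathbb R$ is bounded and has nonincreasing increments. Then $\psi(k)\le\psi(0)+k(\psi(1)-\psi(0))$, so for $x\in[0,1]$,

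$$\mathbb E\,\psi(\mathrm{Poi}(x))\le\mathbb E\,\psi(\mathrm{Ber}(x)). \tag{4}$$

## 3 Investigation of Product Reference Distributions

Some assumption on $Q$ is needed. By Feige's theorem [4], it is NP-hard to distinguish set systems in which $K$ sets cover every point from those in which any $K$ sets miss at least an $\mathrm e^{-2}$ fraction of the points. Take the sets as elements, with $m=1$ and $f(y)=\max_ey_e$. Let $Q$ be the law of the incidence vector of a uniformly random point.

In the first case, a feasible set has $G_\lambda=W_R=1$ for all $\lambda$ and $R$. In the second, conditioning on the missed points costs relative entropy at most $2$, so every feasible set has $G_\lambda\le2\lambda$ and $W_2=0$. Thus, for general $Q$, constant-factor approximation of (2) is NP-hard. The same holds for (1), even if the radius may shrink by any constant factor.

From now on, $Q$ is a product. We first write the soft minimum as an expected ordinary minimum. Draw independent unit exponential variables $\xi_s$ for $s\in\Sigma_e$, and put

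$$u(s)=\lambda\log\frac{\xi_s}{Q_e(s)},\qquad w(s)=u(s)-\min_{s'\in\Sigma_e}u(s').$$

We call $w$ a *random price* for $e$. It is nonnegative and its minimum is $0$.

**Lemma 1.** For every $d\in\mathbb R^\Sigma$, we have $\mathbb E\min_{s\in\Sigma_e}\{d(s)+w(s)\}=\gamma_e(d)$.

*Proof.* The variables $\exp((d(s)+u(s))/\lambda)$ are independent exponentials with rates $Q_e(s)\exp(-d(s)/\lambda)$. Their minimum is exponential with rate $\exp(-\gamma_e(d)/\lambda)$. Hence $\mathbb E\min(d+u)=\gamma_e(d)+\lambda\mathbb E\log\xi$, where $\xi$ is a unit exponential. Subtract the same identity for $d=0$. ∎

Given a price $w$ for $e$, we let the adversary choose the state of $e$ and pay for it:

$$(\mathcal M_{e,w}\phi)(y)=\min_{s\in\Sigma_e}\{\phi(y\vee s\mathbf 1_e)+w(s)\}.$$

**Lemma 2.** Let $\phi\in\mathcal F$ and $\phi'=\mathcal M_{e,w}\phi$. Then $\phi'\in\mathcal F$ and $\phi'\ge\phi$. Moreover, $0\le D_{e'}\phi'\le D_{e'}\phi$ for every $e'$, including $e'=e$.

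*Proof.* Monotonicity of $\phi'$ and the bound $\phi'\ge\phi$ follow from monotonicity of $\phi$ and $w\ge0$.

Let $s,s'$ attain the minima at $y,y'$, and put $z=y\vee s\mathbf 1_e$ and $z'=y'\vee s'\mathbf 1_e$. Then

$$z\vee z'=(y\vee y')\vee\max(s,s')\mathbf 1_e,\qquad z\wedge z'\ge(y\wedge y')\vee\min(s,s')\mathbf 1_e .$$

Also $w(s)+w(s')=w(\max(s,s'))+w(\min(s,s'))$. Submodularity and monotonicity of $\phi$ now give $\phi'(y)+\phi'(y')\ge\phi'(y\vee y')+\phi'(y\wedge y')$.

Finally, let $s$ attain the minimum at $0$. By (3), for every $y$,

$$0\le\phi'(y)-\phi'(0)\le\phi(y\vee s\mathbf 1_e)-\phi(s\mathbf 1_e)\le\phi(y)-\phi(0).\qquad∎$$

These lemmas settle the structural question. The next theorem can also be deduced from the four functions theorem [22].

**Theorem 2.** For every product instance and every $\lambda>0$, the function $G_\lambda$ is normalized, monotone nondecreasing and submodular.

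*Proof.* Define $V_S(y)=-\lambda\log\mathbb E_{a\sim Q}\exp(-f(y\vee a_S)/\lambda)$. Then $V_\emptyset=f$ and $V_S(0)=G_\lambda(S)$. For $e\notin S$, independence and Lemma 1 give

$$V_{S+e}(y)=\gamma_e\big(s\mapsto V_S(y\vee s\mathbf 1_e)\big)=\mathbb E_w(\mathcal M_{e,w}V_S)(y). \tag{5}$$

The conclusions of Lemma 2 are preserved by averaging. By induction, $V_S\in\mathcal F$, $V_S\ge f$, and every profile $D_eV_S$ is nonnegative and nonincreasing in $S$. At $y=0$, (5) reads

$$G_\lambda(S+e)-G_\lambda(S)=\gamma_e(D_eV_S). \tag{6}$$

The right side is nonnegative and nonincreasing in $S$. ∎

The greedy algorithm would therefore attain $1-1/\mathrm e$ under a cardinality constraint if it could evaluate $G_\lambda$. Black-box maximization requires inverse-polynomial relative accuracy [23], and such accuracy is hard to obtain even for coverage functions.

To see this, take a bipartite graph with sides $\mathcal N$ and $\mathcal U$. Let $f(B)$ be the number of neighbors of $B\subseteq\mathcal N$, let each element survive with probability $1/2$, and put $\lambda=1/\log2$. The number of independent sets of the graph is

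$$\sum_{B\subseteq\mathcal N}2^{|\mathcal U|-f(B)}=2^{\,N+|\mathcal U|-G_\lambda(\mathcal N)} .$$

Since $G_\lambda(\mathcal N)\le|\mathcal U|$, relative error $\epsilon/|\mathcal U|$ in $G_\lambda$ gives this count within a factor $2^{\pm\epsilon}$. A fully polynomial approximation scheme for $G_\lambda$ would thus give one for #BIS.

## 4 Relative-Entropy Regularization through Random Prices

In (5), minimizations alternate with expectations. We obtain a tractable quantity by drawing all prices first and minimizing once.

A *ticket* is a pair $(e,w)$, where $w$ is a price for $e$. For a list of tickets $\tau=((e_1,w_1),\dots,(e_\ell,w_\ell))$ and an integer $j\ge0$, define

$$\phi_j^\tau(y)=\min_{s_1\in\Sigma_{e_1},\dots,s_\ell\in\Sigma_{e_\ell}}\Big\{j\,f\Big(y\vee\bigvee_{i}s_i\mathbf 1_{e_i}\Big)+\sum_iw_i(s_i)\Big\}. \tag{7}$$

An element may have several tickets. The function $\phi_j^\tau$ results from applying the operators $\mathcal M_{e_i,w_i}$ to $jf$, in any order, so it belongs to $\mathcal F$.

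The argument $z(s)$ of $f$ in (7) satisfies $z(s\vee s')=z(s)\vee z(s')$ and $z(s\wedge s')\le z(s)\wedge z(s')$. The expression in braces is therefore submodular in $s$, and Theorem 1(i) computes its minimum.

For $k\in\mathbb Z_{\ge0}^{\mathcal N}$, let $\tau$ contain $k_e$ tickets for each $e$, with independent random prices. Put

$$H_j(k)=\mathbb E\,\phi_j^\tau(0),\qquad \Delta_eH_j(k)=H_j(k+\mathbf 1_e)-H_j(k).$$

Every price has minimum $0$, so $0\le H_j\le j\max f$. In particular, $H_0=0$. Let $g=\max_eG_\lambda(\{e\})$, which is at most $\mathrm{OPT}_\lambda$. The ratio $1-1/\mathrm e$ needs only the case $j=1$ of the next theorem.

**Theorem 3.** For every $j\ge1$, every $k$, and all $S,O\subseteq\mathcal N$:

**(i)** $\Delta_eH_j(k)=\mathbb E\,\gamma_e(D_e\phi_j^\tau)$, and the variable inside the expectation lies in $[0,jg]$;

**(ii)** $\Delta_eH_j(k)$ is nonincreasing in every coordinate of $k$;

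**(iii)** $H_j(\mathbf 1_S)\le j\,G_{\lambda/j}(S)$;

**(iv)** $G_\lambda(O)\le H_j(k)-H_{j-1}(k)+\sum_{e\in O}\Delta_eH_j(k)$.

*Proof.* **(i)** Condition on $\tau$ and apply Lemma 1 to the additional ticket. This gives the identity. Lemma 2 gives $0\le D_e\phi_j^\tau\le jD_ef$. By concavity and $\gamma_e(0)=0$,

$$\gamma_e(jD_ef)\le j\gamma_e(D_ef)=jG_\lambda(\{e\})\le jg .$$

**(ii)** By Lemma 2, an additional ticket can only decrease $D_e\phi_j^\tau$. Now apply (i).

**(iii)** Define $V_S$ as in Theorem 2, with $jf$ in place of $f$, so that $V_S(0)=jG_{\lambda/j}(S)$. Let $\tau$ have one ticket for each element of $S$. We show by induction on $S$ that $\mathbb E\phi_j^\tau(y)\le V_S(y)$ for all $y$. Equality holds for $S=\emptyset$. For $e\notin S$,

$$\mathbb E_{\tau,w}(\mathcal M_{e,w}\phi_j^\tau)(y)=\mathbb E_\tau\,\gamma_e\big(s\mapsto\phi_j^\tau(y\vee s\mathbf 1_e)\big)\le\gamma_e\big(s\mapsto V_S(y\vee s\mathbf 1_e)\big)=V_{S+e}(y).$$

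The first step is Lemma 1. The second uses Jensen's inequality and the induction hypothesis. The third is (5).

**(iv)** Fix $\tau$. Monotonicity gives $jf(y\vee z)\ge f(y)+(j-1)f(z)$. Substituting this into (7), we obtain

$$\phi_j^\tau(y)\ge f(y)+\phi_{j-1}^\tau(0).$$

Combine this with (3), applied to $\phi_j^\tau$. For every task $a$,

$$f(a_O)\le\phi_j^\tau(0)-\phi_{j-1}^\tau(0)+\sum_{e\in O}D_e\phi_j^\tau(a_e).$$

Under $Q$, the right side is a constant plus a sum of independent variables. The functional $Y\mapsto-\lambda\log\mathbb E_Q\exp(-Y/\lambda)$ is monotone and is additive over such sums. Therefore

$$G_\lambda(O)\le\phi_j^\tau(0)-\phi_{j-1}^\tau(0)+\sum_{e\in O}\gamma_e(D_e\phi_j^\tau).$$

Average over $\tau$ and use (i). ∎

Part (iv) gives a fresh ticket to every element of $O$, including those that already have one. We therefore work with Poisson numbers of tickets. For $x\in\mathbb R_{\ge0}^{\mathcal N}$, let $\widehat H_j(x)=\mathbb EH_j(k)$, where the $k_e\sim\mathrm{Poi}(x_e)$ are independent. Differentiating the Poisson probabilities gives $\partial_e\widehat H_j(x)=\mathbb E\Delta_eH_j(k)$. Differentiating once more and using (i), and separately averaging (iv), we obtain

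$$\partial_{e'}\partial_e\widehat H_j(x)\ge-jg, \tag{8}$$

$$G_\lambda(O)\le\widehat H_j(x)-\widehat H_{j-1}(x)+\sum_{e\in O}\partial_e\widehat H_j(x). \tag{9}$$

Algorithm 1 follows a weighted combination of these gradients. For $C=1$, it is continuous greedy on $\widehat H_1$.

> **Algorithm 1: Random-Price Continuous Greedy**
>
> **Input:** A product instance, a matroid $\mathcal I$, $\lambda>0$, an integer $C\ge1$, and $\epsilon\in(0,1/2)$
> **Output:** A base $S$
>
> 1. Set $T=\lceil CK^2/\epsilon\rceil$, $L=\lceil8C^2K^2\epsilon^{-2}\log(2N)\rceil$ and $x_0=0$. Let $p_t(j)=\Pr[\mathrm{Bin}(T-t,1/T)=C-j]$.
> 2. For $t=1,\dots,T$:
>    - Draw $L$ independent lists $\tau$. Each has an independent $\mathrm{Poi}(x_{t-1,e})$ number of tickets for every $e$.
>    - For each $e$, let $\hat c_e$ be the average of $\sum_{j=1}^Cp_t(j)\gamma_e(D_e\phi_j^\tau)$ over these lists.
>    - Find a base $B_t$ of maximum $\hat c$-weight, and set $x_t=x_{t-1}+\mathbf 1_{B_t}/T$.
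> 3. Round $x_T$ by Theorem 1(ii) and return the result.

For $Z\sim\mathrm{Poi}(1)$, define $\alpha_C=\mathbb E\min(Z,C)$. Thus $\alpha_1=1-1/\mathrm e$, $\alpha_2\approx0.896$ and $\alpha_3\approx0.977$. In general,

$$1-\alpha_C=\mathbb E(Z-C)_+\le\mathbb E\binom{Z}{C+1}=\frac1{(C+1)!}. \tag{10}$$

**Theorem 4.** Algorithm 1 runs in expected time $\mathrm{poly}(N,m,C,1/\epsilon)$, and its output satisfies

$$\mathbb E\big[C\,G_{\lambda/C}(S)\big]\ge\mathbb EH_C(\mathbf 1_S)\ge(\alpha_C-\epsilon)\,\mathrm{OPT}_\lambda .$$

In particular, $C=1$ gives $\mathbb EG_\lambda(S)\ge(1-1/\mathrm e-\epsilon)\mathrm{OPT}_\lambda$.

Moreover, in expected time $\mathrm{poly}(N,m,C,1/\epsilon,\log(1/\zeta))$, one can find a base $S$ and a number $b$ such that, with probability at least $1-\zeta$,

$$C\,G_{\lambda/C}(S)\ge b\ge(\alpha_C-\epsilon)\,\mathrm{OPT}_\lambda . \tag{11}$$

*Proof.* Let $O$ be optimal and put $\eta=1/T$. Consider the potential

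$$\Psi_t=\sum_{j=1}^Cp_t(j)\widehat H_j(x_t).$$

We have $\Psi_0=0$ and $\Psi_T=\widehat H_C(x_T)$.

*One step.* The weights satisfy $p_{t-1}(j)=(1-\eta)p_t(j)+\eta p_t(j+1)$, with $p_t(C+1)=0$. Since $\widehat H_0=0$,

$$\Psi_t-\Psi_{t-1}=\sum_{j=1}^Cp_t(j)\Big[\widehat H_j(x_t)-\widehat H_j(x_{t-1})+\eta\big(\widehat H_j-\widehat H_{j-1}\big)(x_{t-1})\Big].$$

By (8) and Taylor's theorem,

$$\widehat H_j(x_t)-\widehat H_j(x_{t-1})\ge\eta\sum_{e\in B_t}\partial_e\widehat H_j(x_{t-1})-\tfrac12\eta^2K^2Cg .$$

By the choice of $T$, the error term is at most $\eta\epsilon g/2$.

Let $c_e=\sum_jp_t(j)\partial_e\widehat H_j(x_{t-1})$ and $r_t=\max_e|\hat c_e-c_e|$. The estimates are nonnegative, so $B_t$ has maximum estimated weight among all independent sets. Hence $\sum_{e\in B_t}c_e\ge\sum_{e\in O}c_e-2Kr_t$. Applying (9) for each $j$ gives

$$\Psi_t-\Psi_{t-1}\ge\eta\Big(\mathrm{OPT}_\lambda\sum_{j=1}^Cp_t(j)-\frac{\epsilon g}2-2Kr_t\Big). \tag{12}$$

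Given $x_{t-1}$, each $\hat c_e$ is an average of $L$ independent variables in $[0,Cg]$ with mean $c_e$. The maximal form of Hoeffding's inequality gives

$$\mathbb Er_t\le Cg\sqrt{\frac{\log(2N)}{2L}}\le\frac{\epsilon g}{4K}.$$

*Summation.* In a sequence of Bernoulli trials, a trial increases the number of successes truncated at $C$ exactly when it succeeds and fewer than $C$ earlier trials did. Therefore

$$\eta\sum_{t=1}^T\sum_{j=1}^Cp_t(j)=\eta\sum_{i=0}^{T-1}\Pr[\mathrm{Bin}(i,\eta)<C]=\mathbb E\min(\mathrm{Bin}(T,\eta),C)\ge\alpha_C .$$

For the inequality, write $Z$ as a sum of $T$ independent $\mathrm{Poi}(\eta)$ variables and apply (4) to each in turn. Summing (12) and using $g\le\mathrm{OPT}_\lambda$, we get $\mathbb E\widehat H_C(x_T)\ge(\alpha_C-\epsilon)\mathrm{OPT}_\lambda$.

*Rounding.* By Theorem 3(ii), $H_C$ has nonincreasing increments in each coordinate, and $S\mapsto H_C(\mathbf 1_S)$ is submodular. By (4), replacing the Poisson coordinates by Bernoulli coordinates, one at a time, does not decrease the expectation of $H_C$. Theorem 1(ii) then gives $\mathbb E[H_C(\mathbf 1_S)\mid x_T]\ge\widehat H_C(x_T)$. Theorem 3(iii) completes the first guarantee.

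*Running time.* The algorithm solves (7) $O(TLCNm)$ times. The length of each list is Poisson with mean at most $K$, so each solution takes expected polynomial time.

*Repetition.* If $g=0$, then $\mathrm{OPT}_\lambda=0$ and we may take $b=0$. Otherwise, run the algorithm with $\epsilon'=\epsilon/4$. By Theorem 3(i), $0\le H_C(\mathbf 1_S)\le CK\,\mathrm{OPT}_\lambda$. Each run therefore has $H_C(\mathbf 1_S)\ge(\alpha_C-2\epsilon')\mathrm{OPT}_\lambda$ with probability at least $\epsilon'/(CK)$. Among $O(CK\epsilon^{-1}\log(2/\zeta))$ runs, one does so with probability at least $1-\zeta/2$.

Each value $H_C(\mathbf 1_S)$ is a sum of $K$ marginals. By Theorem 3(i) and Hoeffding's inequality, polynomially many samples estimate all these values within $\epsilon'g$, with probability at least $1-\zeta/2$. Return the set with the largest estimate, and let $b$ be that estimate minus $\epsilon'g$. Then $(\alpha_C-4\epsilon')\mathrm{OPT}_\lambda\le b\le H_C(\mathbf 1_S)$, which gives (11). ∎

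The ratio $1-1/\mathrm e$ is optimal for every $\lambda$. If no element can fail, then $G_\lambda$ is an arbitrary normalized, monotone nondecreasing submodular set function, and the lower bounds of [3, 4] apply.

Integrating (9) with $j=1$ and $O=S$ along the segment from $0$ to $\mathbf 1_S$, and then using (4), also gives

$$(1-1/\mathrm e)\,G_\lambda(S)\le H_1(\mathbf 1_S)\le G_\lambda(S).$$

This is a multiplicative guarantee for the perturb-and-MAP bound. Used as a black box, it would yield only the ratio $(1-1/\mathrm e)^2$.

## 5 Application to Hard Constraints, Rare Events and Adaptive Selection

We now return to (1). Its minimization is convex, and $P=Q$ is strictly feasible when $R>0$. Lagrangian duality, as discussed in [1], gives

$$W_R(S)=\sup_{\lambda>0}\{G_\lambda(S)-\lambda R\}. \tag{13}$$

In this formula, the factor $\alpha_C$ of Theorem 4 becomes a loss in radius, which increasing $C$ makes small. Throughout this section, let $\alpha=\alpha_C-\epsilon$ and $F=\max f$.

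**Theorem 5.** Given $R>0$ and $\theta\in(0,F)$, one can find $S\in\mathcal I$ such that, with probability at least $1-\zeta$,

$$W_{\alpha R}(S)\ge\frac\alpha C\max_{O\in\mathcal I}W_R(O)-\theta .$$

The expected time is $\mathrm{poly}(N,m,C,1/\epsilon,\log(F/\theta),\log(1/\zeta))$.

*Proof.* Put $\alpha'=\alpha_C-\epsilon/2$, so that $(1+\epsilon/2)\alpha\le\alpha'$. Consider the grid $\lambda_i=(\theta/R)(1+\epsilon/2)^i$, from $i=0$ up to its first point above $F/R$. At each grid point, apply (11) with accuracy $\epsilon/2$ to obtain $S_i$ and $b_i$. Divide the failure probability equally among these calls. Return the set that maximizes $b_i-\lambda_i\alpha R$. By (13), every $i$ satisfies

$$C\,W_{\alpha R}(S_i)\ge C\,G_{\lambda_i/C}(S_i)-\lambda_i\alpha R\ge b_i-\lambda_i\alpha R .$$

Fix $O\in\mathcal I$ with $W_R(O)>0$. Only values $\lambda\le F/R$ matter in (13). For such a $\lambda$, the first grid point $\lambda_i\ge\lambda$ satisfies $\lambda_i\le(1+\epsilon/2)\lambda+\theta/R$. By (2), $G_\lambda$ is nondecreasing in $\lambda$, so

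$$b_i-\lambda_i\alpha R\ge\alpha'\big(G_\lambda(O)-\lambda R\big)-\theta .$$

Take the supremum over $\lambda$. ∎

For small $\epsilon$, the choice $C=1$ retains $63\%$ of both the radius and the value. The choice $C=3$ retains $97\%$ of the radius and $32\%$ of the value. By (10), some $C=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ gives $\alpha\ge1-2\epsilon$, which is the trade-off stated in Section 1.1.

Since our running time does not depend on $\lambda$, we can also control events too rare to be sampled.

**Theorem 6.** Let $v>0$ and $\delta\in(0,1)$. Suppose that some $O\in\mathcal I$ satisfies $\Pr_Q[f(a_O)<v]\le\delta$. If $S$ satisfies (11) with $\lambda=v/\log(1/\delta)$, then for every $\rho\ge0$,

$$\Pr_Q\big[f(a_S)\le\rho v/C\big]\le2\,\delta^{\alpha-\rho}.$$

*Proof.* We have $\mathbb E\exp(-f(a_O)/\lambda)\le\delta+\exp(-v/\lambda)=2\delta$. Thus (11) gives $\mathbb E\exp(-Cf(a_S)/\lambda)\le(2\delta)^\alpha$. By Markov's inequality, the stated probability is at most $\delta^{-\rho}(2\delta)^\alpha$. ∎

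For example, with $C=1$ we can secure the value $0.3v$ except with probability $2\delta^{0.33}$, in time independent of $\delta$.

Our benchmark so far has been the best fixed set. An *adaptive policy* $\pi$ instead observes the state of each selected element before choosing the next, and ends with a set $S_\pi\in\mathcal I$. Its robust value is $G_\lambda(\pi)=-\lambda\log\mathbb E\exp(-f(a_{S_\pi})/\lambda)$.

**Theorem 7.** Every adaptive policy satisfies $G_\lambda(\pi)\le2\,\mathrm{OPT}_\lambda$.

*Proof.* Let $S$ be an optimal base. With $V_S$ as in Theorem 2, put $d_e=D_eV_S$ and $\beta_e=\gamma_e(d_e)\ge0$. For any base $O$, there is a bijection $\sigma:O\to S$ that fixes $O\cap S$ and makes every $S-\sigma(e)+e$ a base [24]. Since profiles decrease as the set grows, (6) and the optimality of $S$ give

$$\beta_e\le\gamma_e(D_eV_{S-\sigma(e)})\le G_\lambda(S)-G_\lambda(S-\sigma(e)).$$

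By Theorem 2, the right sides sum to at most $G_\lambda(S)$. Thus $\sum_{e\in O}\beta_e\le\mathrm{OPT}_\lambda$ for every $O\in\mathcal I$. Using $f\le V_S$ and (3), we obtain

$$f(a_{S_\pi})\le2\,\mathrm{OPT}_\lambda+\sum_{e\in S_\pi}\big(d_e(a_e)-\beta_e\big).$$

When $e$ is selected, the factor $\exp((\beta_e-d_e(a_e))/\lambda)$ has conditional mean $1$. The product of these factors over $S_\pi$ therefore has mean $1$. It follows that $\mathbb E\exp(-f(a_{S_\pi})/\lambda)\ge\exp(-2\,\mathrm{OPT}_\lambda/\lambda)$. ∎

## 6 Conclusion

We studied localized distributional robustness around a product distribution of element states. The regularized objective is submodular in this setting, and although accurate evaluation is #BIS-hard, the optimal ratio $1-1/\mathrm e-\epsilon$ is attainable in fully polynomial time for every regularization strength. The same method gives guarantees for relative-entropy balls and for rare events.

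Three questions remain open. We do not know whether $\alpha_C$ is optimal for $C\ge2$, whether (1) admits a constant-factor approximation with no loss of radius, or whether the factor $2$ in Theorem 7 can be lowered to its risk-neutral value $\mathrm e/(\mathrm e-1)$ from [10].

## References

[1] E. C. Kaya and A. Hashemi, "Localized distributional robustness in submodular multi-task subset selection," *IEEE Trans. Signal Process.*, 2024. arXiv:2404.03759.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, 1978.

[3] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, 1978.

[4] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[5] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *J. Mach. Learn. Res.*, 2008.

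[6] F. Spaeh and A. Miyauchi, "An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale," arXiv:2505.09525, 2025.

[7] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," *Math. Program.*, 2018.

[8] I. Bogunovic, S. Mitrović, J. Scarlett, and V. Cevher, "Robust submodular maximization: A non-uniform partitioning approach," *ICML*, 2017.

[9] M. Staib, B. Wilder, and S. Jegelka, "Distributionally robust submodular maximization," *AISTATS*, 2019.

[10] A. Asadpour and H. Nazerzadeh, "Maximizing stochastic monotone submodular functions," *Management Science*, 2016.

[11] T. Maehara, "Risk averse submodular utility maximization," *Oper. Res. Lett.*, 2015.

[12] L. Zhou and P. Tokekar, "An approximation algorithm for risk-averse submodular optimization," arXiv:1807.09358, 2018.

[13] J. Djolonga and A. Krause, "Scalable variational inference in log-supermodular models," *ICML*, 2015.

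[14] M. Dyer, L. A. Goldberg, C. Greenhill, and M. Jerrum, "The relative complexity of approximate counting problems," *Algorithmica*, 2004.

[15] J. Liu and Y. Yin, "Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time," arXiv:2611.06657, 2026.

[16] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," *ICML*, 2012.

[17] T. Shpakova and F. Bach, "Parameter learning for log-supermodular distributions," *NIPS*, 2016.

[18] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

[19] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[20] M. Feldman, "Guess free maximization of submodular and linear sums," *Algorithmica*, 2021.

[21] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, 2000.

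[22] R. Ahlswede and D. E. Daykin, "An inequality for the weights of two families of sets, their unions and intersections," *Z. Wahrsch. Verw. Gebiete*, 1978.

[23] T. Horel and Y. Singer, "Maximization of approximately submodular functions," *NIPS*, 2016.

[24] R. A. Brualdi, "Comments on bases in dependence structures," *Bull. Austral. Math. Soc.*, 1969.
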